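# Sparsely Activated Networks Learn Lipschitz Functions with a Linear-Time Forward Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsely activated network evaluates few experts per input, so when the experts are small, the cost of inference is the cost of routing. Baykal, Dikkala, Panigrahy, Rashtchian and Wang showed that routing by locality sensitive hashing learns $L$-Lipschitz functions on a $k$-dimensional subspace of $[-1,1]^d$ to uniform error $\epsilon$, with a forward pass of time $O(dk\log(L\sqrt d/\epsilon))$. We reduce this time to $O(k)$. For curved manifolds, and for arbitrary sets of low doubling dimension, we obtain time $O(d)$, independent of the intrinsic dimension and the accuracy. Both bounds hold for every input, and both are optimal. On subspaces, the sample size and table size match the earlier ones up to a constant rescaling of $\epsilon$. On manifolds, we also remove a factor $k^{k/2}$. Our main tool is a constant-factor Euclidean near neighbor structure that answers every query correctly in $O(d)$ worst-case time.

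## 1 Introduction

Mixture of Experts models store many parameters and use few of them on each input. A routing function decides which ones. As the experts become smaller and more numerous, routing takes up a growing share of the forward pass.

Baykal et al. [1] analyzed the extreme case, where each expert is a single constant. They route by locality sensitive hashing (LSH): project the input on $O(k)$ Gaussian directions, round, and look up the result. If the inputs lie on a $k$-dimensional subspace, each bucket is small, and one constant per bucket approximates a Lipschitz target.

The projections cost $dk$ operations. This exceeds both the length $d$ of the input and its number $k$ of degrees of freedom. We ask how much computation routing needs if the prediction must be accurate at every point.

**Our Results.** Theorem 4.1 applies to any input set of intrinsic dimension $k$ inside a subspace of dimension $\ell\le d$. The size of the network is exponential only in $k$, and a forward pass takes $O(\ell)$ steps with an absolute constant. The table compares its two main cases with the bounds stated in [1], where $\Delta=L\sqrt d/\epsilon$.

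| Inputs | Result | Samples | Storage | Forward pass |
|---|---|---|---|---|
| Subspace | [1, Thm. 4.1] | $k(C\Delta)^k\log\Delta$ | $(C\Delta)^k$ buckets | $O(dk\log\Delta)$ |
| Subspace | Corollary 4.2 | $k(C\Delta)^k\log\Delta$ | $(C\Delta)^k$ memory cells | $O(k)$ |
| Manifold | [1, Thm. B.1], $L=1$ | $k(C\sqrt k\Delta)^k\log(k\Delta)$ | $(C\sqrt k\Delta)^k$ buckets, keys of length $O(d)$ | $O(dk\log(1/\epsilon))$ |
| Manifold | Corollary C.1 | $k(C\Delta)^k\log\Delta$ | $d(C\Delta)^k$ memory cells | $O(d)$ |

We display the factors $C^k$, which [1] omits from its statements but incurs in its proofs. For manifolds, $C$ depends on the distortion.

The subspace case follows quickly from spectral sparsification. The general case rests on Theorem 4.3, a near neighbor structure with linear query time. For any $n$ points in Euclidean space, it gives a constant approximation with $n^{O(1)}d\log(2d)$ memory and $O(d)$ worst-case time, and it never fails. To our knowledge, this is new as well. Theorem 4.5 shows that the running times cannot be improved.

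Our router is built from the training inputs, whereas the hash functions in [1] are drawn in advance. Our constants are also very large, so the results are asymptotic.

**Related Work.** Later theory for Mixture of Experts studies approximation on manifolds [2, 3] and estimation error [4], rather than the optimal cost of routing. Random projection trees adapt to the doubling dimension, using $O(k\log k)$ projections each time they halve the diameter [5]. Net-based search uses $2^{O(k)}\log n$ distance computations [6]. Indyk and Naor [7] preserve nearest neighbors in doubling sets with $O(k)$ projections. Ailon and Chazelle [8] search general sets in time $O(d\log d+\operatorname{polylog}n)$. These last two guarantees hold with good probability for each fixed query, while uniform error requires all queries to succeed.

The closest structure that handles all queries is Indyk's, for Hamming space [9]; see also [10, §3]. It cuts a code into short blocks and tabulates each block. Sankowski and Wygocki [11] cut Euclidean vectors into blocks after a random rotation, which takes time $d^2$. The recent deterministic structures of [12] aim at small space and allow $\operatorname{poly}(d\log n)$ query time.

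We borrow several ideas. Lemma B.3 combines Indyk's blocks with parity sketches [13] and the Mazur map. Bartal and Gottlieb [14] used that map for near neighbor search, and [15] applies it repeatedly around improving candidates. Lemma B.2 uses the familiar combination of dimension reduction and a grid table [10, §2.1]. Copying coordinates to flatten a vector appears in [16]. Coordinate selection for fast search appears in [17], and our selection comes from [18]. The new ingredients are a nonlinear flattening that runs in linear time, and a search whose rounds have geometrically summable costs on every input.

## 2 Preliminaries

Norms are Euclidean unless marked otherwise, and $B(x,R)$ is a closed ball. A set is *$\rho$-separated* if its pairwise distances are at least $\rho$. The target $f$ is $L$-Lipschitz on an unknown set $X\subseteq[-1,1]^d$. The learner receives independent pairs $(x,f(x))$, with $x$ drawn from a distribution $\mathcal D$ on $X$. It seeks $g$ with $\sup_X|f-g|\le\epsilon$. We assume $\Delta:=L\sqrt d/\epsilon\ge2$ and write
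$$\mu(\rho)=\inf_{x\in X}\mathcal D(B(x,\rho)).$$

### 2.1 Low-Dimensional Inputs

For $k\ge1$ and $\Lambda\ge2$, a set is *$(k,\Lambda)$-homogeneous* if, for all $0<\rho\le R$, each of its $\rho$-separated subsets has at most $(\Lambda R/\rho)^k$ points in any ball of radius $R$. This is Assouad's notion of dimension. A $k$-dimensional subspace is $(k,3)$-homogeneous by comparison of volumes. A set of doubling dimension $k$, meaning that every subset is covered by $2^k$ sets of half its diameter, is $(k,4)$-homogeneous. Any set of at most $2^k$ points is $(k,2)$-homogeneous.

### 2.2 The Cost of Hash-based Routing

A *number* has $O(\log(d\Delta))$ bits. A *step* is an arithmetic operation or comparison on numbers, a read of one input coordinate to this precision, or an array access. A memory *cell* holds a number, a label or a pointer. Pointers are only copied and followed, so no work is hidden in long words. In this model, the subspace hash of [1] takes $\Theta(dk)$ steps. Training time is measured in real arithmetic.

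A static dictionary of $n$ keys, each consisting of $v$ numbers, uses $O(nv)$ cells and answers lookups in $O(v)$ worst-case steps. One takes a trie with a perfect hash table [19] at each node. Sparse vectors are lists of nonzero entries sorted by index. Stored points are named by pointers.

## 3 Representing the Learner with DSM

The Data-Dependent Sparse Model $\mathsf{DSM}(d,s,t)$ of [1] consists of the functions $g(x)=(A\circ\mathsf{mask}(x))\cdot\phi(x)$, where $A\in\mathbb R^{1\times t}$ and the binary mask has $s$ nonzero entries.

Our learner keeps training inputs $p_1,\dots,p_t$ and sets $A_i=f(p_i)$ and $\phi\equiv(1,\dots,1)$. The mask selects one index $i$ with $\|x-p_i\|\le\epsilon/L$. Thus $g\in\mathsf{DSM}(d,1,t)$. On a subspace, the mask is one table lookup. In general it is a sequence of lookups, with earlier answers choosing later tables. All our time and memory bounds include the mask.

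## 4 Sparse Models Need Only Linear Time for Inference

We state the results here and prove them in the appendix.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $X\subseteq[-1,1]^d$ be $(k,\Lambda)$-homogeneous, let $f$ be $L$-Lipschitz on $X$, and suppose $\mu:=\mu(\epsilon/(CL))>0$. The learner is given $k,\Lambda,L,\epsilon$ and a subspace $V\supseteq X$ of dimension $\ell\ge1$, where $V=\mathbb R^d$ is allowed. From $n\ge\mu^{-1}\ln(1/(\mu\delta))$ samples, it builds $g\in\mathsf{DSM}(d,1,t)$ such that:*

1. *$\sup_X|f-g|\le\epsilon$ with probability at least $1-\delta$;*
2. *$t\le(C\Lambda\Delta)^k$, and the whole network occupies at most $\ell(\Lambda^C\Delta)^k$ cells;*
3. *every forward pass is deterministic and takes at most $C\ell$ steps.*

*The expected training time is polynomial in $n$, $d$ and $\Lambda^k$.*

In the setting of [1], the subspace can be recovered from the samples.

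**Corollary 4.2.** *Let $\mathcal D$ be uniform on the intersection of $[-1,1]^d$ with an unknown $k$-dimensional subspace. For an absolute constant $C$, a network with one hash table of $(C\Delta)^k$ cells learns every $L$-Lipschitz $f$ to uniform error $\epsilon$, with probability at least $1-\delta$, from $(C\Delta)^k(k\ln\Delta+\ln(1/\delta))$ samples. A forward pass takes $O(k)$ steps.*

Appendix C treats manifolds. In every case, enough samples form a fine cover of $X$, and the remaining task is to find a training point near the input. The next theorem does this.

**Theorem 4.3.** *There is an absolute constant $K\ge5$ with the following property. Let $P\subset\mathbb Z^d$ be finite, nonempty and $(\kappa,2)$-homogeneous, where $\kappa$ is an integer. Let $r\ge\sqrt d$ be an integer. There is a data structure that, for every $x\in\mathbb Z^d$ within distance $r$ of $P$, returns $p\in P$ with $\|x-p\|\le Kr$ in $O(d)$ deterministic steps.*

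*It uses $2^{O(\kappa)}d\sum_{j=0}^J N_j$ cells. Here $N_j$ is the largest size of a $2^jr$-separated subset of $P$, $J=O(\log 2d)$, and $2^jr\le\operatorname{diam}P$ for all $0\le j<J$. It is built in expected time polynomial in $|P|$, $d$ and $2^\kappa$. If all coordinates have magnitude at most $U\ge2$, its numbers have $O(\log(drU))$ bits.*

A shifted grid first locates the query to within $(d/\kappa)^{O(1)}r$. We then halve the uncertainty repeatedly. One halving can be done in time $O(d)$, but there are about $\log(d/\kappa)$ of them. To avoid this factor, we split the input into many short *views*, each of which preserves the geometry of the nearby data.

**Lemma 4.4.** *Let $Y\subset B(0,R)\subset\mathbb R^d$ be nonempty and $\rho$-separated, with $\rho\le R$. Let $b,u$ be positive integers with $|Y|\le 2^u$ and $b\le2^u$. There are $S=O(d+buR^2/\rho^2)$ and maps $\Psi_1,\dots,\Psi_b$ from $B(0,R)$ to sparse vectors such that:*

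1. *The vectors $\Psi_a(x)$ have at most $S$ nonzero entries in total. They are all computed in $O(S)$ steps using $O(S|Y|)$ cells. For $y\in Y$, each $\Psi_a(y)$ has at most $2S/b$ nonzero entries.*
2. *For all $x,x'\in B(0,R)$, we have $\sum_a\|\Psi_a(x)-\Psi_a(x')\|^2\le b\|x-x'\|^2$.*
3. *For all $y,y'\in Y$ and all $a$, we have $\frac19\|y-y'\|\le\|\Psi_a(y)-\Psi_a(y')\|\le2\|y-y'\|$.*

By the second property, a query within $O(\rho)$ of $Y$ can mislead only $O(b/4^i)$ views at scale $2^i\rho$. A vote at that scale therefore needs only a $4^{-i}$ fraction of the views, and the costs form a geometric series.

The following elementary bounds show that the time is optimal. They also show that, for every distribution, the sample size is optimal up to a logarithmic factor and a constant rescaling of $\epsilon$. A bound like part 3 appears in [20].

**Theorem 4.5.** *Let $f(x)=L\|x\|$ and $\ell\le d$. On input $0$, a deterministic forward pass with uniform error $\epsilon$ on $X$ must read:*

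1. *$k$ coordinates, if $X$ is any $k$-dimensional subspace intersected with $[-1,1]^d$ and $\epsilon<L/2$;*
2. *$\ell$ coordinates, for some curve $X$ of bi-Lipschitz distortion at most $5$ spanning $\ell$ dimensions, if $\epsilon<2^{-\ell-1}L$;*
3. *$\ell$ coordinates, for some $(\log_2(\ell+1),2)$-homogeneous $X$ spanning $\ell$ dimensions, if $\epsilon<L/2$.*

*Moreover, for any $\mathcal D$, a learner that succeeds with probability $0.8$ on every $L$-Lipschitz target needs at least $0.6/\mu(2\epsilon/L)$ samples.*

In the worst case over the input set and the accuracy, the cost of inference is therefore
$$\textbf{Subspaces: }\Theta(k)\qquad\text{vs.}\qquad\textbf{General homogeneous sets: }\Theta(d).$$

## 5 Conclusion

Sparse networks can learn Lipschitz functions with a forward pass proportional to the number of coordinates that must be read in the worst case. Two questions remain. First, can $K$ be brought close to $1$ while keeping linear time? This would shrink the base of the exponential in the sample size. Second, can a single data-independent hash function achieve the same guarantee on curved sets?

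## A Proofs of the Learning Bounds

### A.1 Proof of the Upper Bound

We use the following form of the sparsification theorem [18]. If $v_i\in\mathbb R^\ell$ and $\Sigma=\sum_iv_iv_i^\top$ is positive definite, one can find in polynomial time weights $s_i\ge0$, at most $9\ell$ of them nonzero, with $\Sigma\preceq\sum_is_iv_iv_i^\top\preceq4\Sigma$.

*Proof of Theorem 4.1.* Set $h=\epsilon/((17K+2)L)$, and take $C\ge3(17K+2)$.

**Covering.** Choose a maximal subset of $X$ with pairwise distances greater than $2h/3$. The balls of radius $h/3$ around its points are disjoint and have mass at least $\mu$, so there are at most $1/\mu$ of them. The samples miss each ball with probability at most $e^{-\mu n}\le\mu\delta$. Hence, with probability at least $1-\delta$, every point of $X$ is within $h$ of a sample. Only the error bound uses this event.

Keep a maximal $4h$-separated subset $X_0$ of the samples. On this event, every point of $X$ is within $5h$ of $X_0$. Also, $t=|X_0|\le(\Lambda\sqrt d/(4h))^k$.

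**Selecting coordinates.** Let $v_1,\dots,v_d$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Then $\sum_iv_iv_i^\top=I$. Discard the rows with $\|v_i\|^2<1/(2d)$. The remaining sum lies between $I/2$ and $I$. Sparsify it and set $\omega_i=\sqrt{2s_i}$, so that
$$I\preceq\sum_i\omega_i^2v_iv_i^\top\preceq8I.$$
The map $Wx=(\omega_ix_i)_{i:\,\omega_i>0}$ has $d'\le9\ell$ coordinates and satisfies $\|x\|\le\|Wx\|\le3\|x\|$ on $V$. Moreover, $\omega_i^2\le8/\|v_i\|^2\le16d$.

Put $\sigma=\lceil\sqrt{d'}\rceil/h$. Using $O(\log(d\Delta))$-bit approximations, we compute in $O(\ell)$ steps an integer vector $E(x)$ within $1$ of $\sigma Wx$ in each coordinate. For $x,x'\in X$,
$$\sigma(\|x-x'\|-2h)\le\|E(x)-E(x')\|\le\sigma(3\|x-x'\|+2h).\tag{1}$$

**Routing.** Let $P=E(X_0)$. By (1), $E$ multiplies distances in $X_0$ by factors between $\sigma/2$ and $7\sigma/2$. A $\rho$-separated subset of $P$ in a ball of radius $R$ thus comes from a $2\rho/(7\sigma)$-separated set of diameter at most $4R/\sigma$. So $P$ is $(k,14\Lambda)$-homogeneous, and hence $(\kappa,2)$-homogeneous for $\kappa=\lceil k\log_2(14\Lambda)\rceil$.

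Apply Theorem 4.3 in dimension $d'$ with the integer $r=17\sigma h$. For every $x\in X$, (1) puts $E(x)$ within $r$ of $P$. In $O(\ell)$ steps, the structure returns $p\in X_0$ with $\|E(x)-E(p)\|\le Kr$. By (1) again,
$$\|x-p\|\le(17K+2)h=\epsilon/L.$$
The output $g(x)=f(p)$ therefore has error at most $\epsilon$.

**Memory.** We have $\operatorname{diam}P\le7\sigma\sqrt d=O(\Delta r)$. Homogeneity gives $N_j\le(O(\Lambda\Delta)/2^j)^k$ for $j<J$, while $N_J\le t$. Thus $\sum_{j\le J}N_j\le(O(\Lambda\Delta))^k$. Since $2^{O(\kappa)}=\Lambda^{O(k)}$, the memory and training bounds follow. ∎

*Proof of Corollary 4.2.* The samples span the subspace almost surely, so we take $\ell=k$ and $\Lambda=3$. The set $X$ is convex and has diameter at most $2\sqrt d$. For $\rho\le2\sqrt d$, shrinking $X$ toward any of its points by the factor $\rho/(2\sqrt d)$ shows that $\mu(\rho)\ge(\rho/(2\sqrt d))^k$. Theorem 4.1 now gives the stated bounds, after enlarging $C$.

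To use just one table, replace Theorem 4.3 by Lemma B.1 below, in dimension $d'$ with $P_0=P$ and $\kappa=2d'$. This gives $2^{O(k)}|P|$ buckets of diameter at most $2r$. Each stores $f(p)$ for some $p$ with $E(p)$ within $2r$ of the bucket. Then $\|E(x)-E(p)\|\le4r\le Kr$, as required. ∎

### A.2 Proof of the Lower Bounds

*Proof of Theorem 4.5.* Run the forward pass on $0$. If $x\in X$ vanishes on all coordinates that were read, it receives the same output, so $L\|x\|\le2\epsilon$.

For part 1, setting fewer than $k$ coordinates to zero leaves a line in the subspace. That line contains a point with $\|x\|_\infty=1$, and so $\|x\|\ge1$. For part 3, take $X=\{0,e_1,\dots,e_\ell\}$.

For part 2, let $X$ be the polygonal path through $2^{-1}e_1,\dots,2^{-\ell}e_\ell,0$. Its vertices force all $\ell$ coordinates to be read. We compare distance with arc length. Adjacent segments meet at an angle with cosine at most $1/\sqrt5<1/2$, so on them the distance is at least half the arc length. Now let $x$ lie on segment $i$ and $y$ on a segment $j\ge i+2$. Their supports are disjoint, so $\|x-y\|\ge\|x\|\ge2^{-i}/\sqrt5$. The arc between them has length at most $\sqrt5\,2^{-i}$. Thus the distortion is at most $5$.

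Finally, fix $x_0\in X$ and let $q=\mathcal D(B(x_0,2\epsilon/L))$. Consider the targets $\pm\max\{0,2\epsilon-L\|x-x_0\|\}$. No output is within $\epsilon$ of both. They give identical training data with probability at least $1-nq$, so their success probabilities sum to at most $1+nq$. Hence $nq\ge0.6$. Take the infimum over $x_0$. ∎

## B Near Neighbors Can Be Found in Linear Time

### B.1 Proof of the Routing Theorem

Besides Lemma 4.4, we need three lemmas. All four are proved in Section B.2. In Lemmas B.2 and B.3, hidden constants depend only on the fixed parameter.

**Lemma B.1 (Grid).** *Let $P_0\subset\mathbb Z^d$ be finite, let $r\ge\sqrt d$ be an integer, and let $1\le\kappa\le2d$. There is a grid hash, computable in $O(d)$ steps, whose buckets have diameter at most $2r(2d/\kappa)^{3/2}$. The integer points within $2r$ of $P_0$ occupy at most $2e^{3\kappa}|P_0|$ buckets.*

**Lemma B.2 (Voting).** *Fix $\beta\in(0,1)$. Let $Q$ be a Euclidean set of diameter at most $R$ with $|Q|\le2^u$, where $u\ge1$. A structure of $2^{O(u)}$ cells maps any list $q_1,\dots,q_t\in Q$ to a point $\hat q\in Q$ in $O(tu)$ steps. If all but at most $\beta t$ entries are within $\beta R$ of some $q\in Q$, then $\|\hat q-q\|\le9\beta R$.*

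**Lemma B.3 (Decoding).** *Fix $\eta\in(0,1)$. There is $\alpha\in(0,1)$, depending only on $\eta$, with the following property. Let $1\le u\le m$, and let $Z$ consist of at most $2^u$ vectors, each $m$-sparse and of norm at most $R$. A structure of $2^{O(u)}m$ cells maps any $m$-sparse $z$ to some $\hat z\in Z$ in $O(m)$ steps. If $z^*\in Z$ and $\|z-z^*\|\le\alpha R$, then $\|\hat z-z^*\|\le\eta R$.*

*Proof of Theorem 4.3.* Fix $\beta=1/108$ and $\eta=\beta/9$. Take $\alpha$ from Lemma B.3, and put $K=\lceil7/\alpha\rceil$. These are absolute constants. Since $\mathbb R^d$ is $(2d,2)$-homogeneous, we may assume $\kappa\le2d$.

Write $r_j=2^jr$. Let $P_0$ be a maximal $r_0$-separated subset of $P$, and let $P_j$ be a maximal $r_j$-separated subset of $P_{j-1}$. Each point of $P$ is within $r_0+\dots+r_j=2r_j-r$ of $P_j$. Hence the query satisfies
$$\operatorname{dist}(x,P_j)\le2r_j\qquad\text{for all }j\ge0.\tag{2}$$
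Call $c\in P_j$ a *level-$j$ anchor* if $\|x-c\|\le Kr_j$. We must find a level-$0$ anchor.

**The first anchor.** Put $\lambda=2d/\kappa\ge1$, and let $s_0\ge1$ be the least integer with $32^{s_0}\ge2\lambda$. Then
$$\kappa\,32^{s_0}\le128d.\tag{3}$$
Let $J$ be the smaller of $8s_0$ and the first index with $|P_j|=1$. Then $J=O(\log2d)$, and $r_j\le\operatorname{diam}P$ for $j<J$.

If $|P_J|=1$, its only point is an anchor by (2). Otherwise $J=8s_0$, and the buckets of Lemma B.1 have diameter at most $2\lambda^{3/2}r\le r_J$. For each occupied bucket, choose $p\in P_0$ within $2r$ of it, and store a point of $P_J$ within $2r_J$ of $p$. By (2), the query lies in an occupied bucket. The stored point is within $r_J+2r+2r_J\le5r_J$ of $x$, so it is a level-$J$ anchor. This takes $O(d)$ steps and $2^{O(\kappa)}d|P_0|$ cells.

We descend to level $0$ in at most eight *phases*. A phase turns a level-$(j_0+s)$ anchor $c_0$ into a level-$j_0$ anchor, where $1\le s\le s_0$. It suffices to perform one phase in $O(d)$ steps.

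**Starting a phase.** Set
$$R=2Kr_{j_0+s},\qquad Y=P_{j_0}\cap B(c_0,R),\qquad b=4^s.$$
Then $x\in B(c_0,R)$ and $|Y|\le(4K2^s)^\kappa$. Apply Lemma 4.4 with origin $c_0$, with $\rho=r_{j_0}$, and with $u=\kappa(2s+\lceil\log_24K\rceil)$. By (3),
$$S=O(d+\kappa s16^s)=O(d).$$
Compute all $b$ views of $x$. Call a view *light* if it has at most $2S/b$ nonzero entries. At least $b/2$ views are light, and we list them. Put $u'=\kappa\lceil\log_26K\rceil$ and $m=\max\{\lceil4S/b\rceil,u'\}$. By (3), $bm=O(d)$.

**One round.** For $i=s-1,\dots,0$, let $j=j_0+i$. Suppose we hold a level-$(j+1)$ anchor $c\in Y$, initially $c_0$. Define
$$Q=Y\cap P_j\cap B(c,3Kr_j),\qquad R_j=6Kr_j,\qquad Z_a=\{\Psi_a(q)-\Psi_a(c):q\in Q\}.$$
We have $|Q|\le(6K)^\kappa\le2^{u'}$ and $\operatorname{diam}Q\le R_j$. By Lemma 4.4, $Z_a$ is in bijection with $Q$, and its vectors are $m$-sparse with norm at most $R_j$.

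Take the first $t_i=b/(2\cdot4^i)$ light views. For each such view $a$, apply Lemma B.3 to $Z_a$ and the vector $\Psi_a(x)-\Psi_a(c)$. This gives a point $q_a\in Q$. Apply Lemma B.2 to these $t_i$ points, obtaining $\hat q\in Q$. The round takes $O(t_im)=O(d/4^i)$ steps, so the phase takes $O(d)$ steps.

**The new point is an anchor.** By (2), there are $y^*\in P_{j_0}$ and $q^*\in P_j$ with $\|x-y^*\|\le2r_{j_0}$ and $\|x-q^*\|\le2r_j$. Both are within $2r_j+Kr_{j_0+s}\le R$ of $c_0$, so both lie in $Y$. Also $\|q^*-c\|\le(2+2K)r_j\le3Kr_j$, so $q^*\in Q$.

Part 2 of Lemma 4.4 gives
$$\sum_{a=1}^b\|\Psi_a(x)-\Psi_a(y^*)\|^2\le4br_{j_0}^2=8t_ir_j^2.$$
Thus at most $8t_i/900\le\beta t_i$ views, out of all $b$, have $\|\Psi_a(x)-\Psi_a(y^*)\|>30r_j$. Since $\|y^*-q^*\|\le4r_j$, part 3 gives $\|\Psi_a(y^*)-\Psi_a(q^*)\|\le8r_j$ for every $a$. So all but at most $\beta t_i$ of the chosen views satisfy
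$$\|\Psi_a(x)-\Psi_a(q^*)\|\le38r_j\le\alpha R_j.$$
For these views, Lemma B.3 gives $\|\Psi_a(q_a)-\Psi_a(q^*)\|\le\eta R_j$. Part 3 then gives $\|q_a-q^*\|\le9\eta R_j=\beta R_j$. By Lemma B.2,
$$\|x-\hat q\|\le2r_j+9\beta R_j=(2+K/2)r_j\le Kr_j.$$
Hence $\hat q\in Y$ is a level-$j$ anchor.

**Memory.** We prepare each phase for every $c_0\in P_{j_0+s}$, and each of its rounds for every $c\in Y\cap P_{j+1}$. Table entries point directly to the records needed next. For one $c_0$, the maps $\Psi_a$ and their values on $Y$ use $O(d|Y|)$ cells. Each pair $(j,c)$ uses $2^{O(u')}bm=2^{O(\kappa)}d$ cells. By homogeneity, a given point lies in $B(c_0,R)$ for at most $(4K)^\kappa$ choices of $c_0$. The phase therefore uses $2^{O(\kappa)}d\sum_{j=j_0}^{j_0+s}|P_j|$ cells. Summing over the phases proves the memory bound.

**Construction and precision.** Each random choice in Section B.2 succeeds with constant probability. Success is a condition on the stored points, checkable in time polynomial in $|P|$, $d$ and $2^\kappa$. We repeat each choice until it succeeds, and fill the tables by enumeration.

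Since $\sqrt b$ is an integer, the views constructed below have rational entries with a common denominator of size $d^{O(1)}$. Their indices are constant-length tuples of integers of size $d^{O(1)}$. Decoding squares, sums and rounds these entries, and voting averages small integers. So $O(\log(drU))$ bits suffice. On a query farther than $r$ from $P$, we return a fixed point if a lookup fails or the step budget is exceeded. ∎

### B.2 Proofs of the Lemmas

*Proof of Lemma 4.4.* Put $\tau=\rho/\lceil100\sqrt{bu}\rceil$. Cut the real line into the intervals $[(2^\nu-1)\tau,(2^{\nu+1}-1)\tau]$, for $\nu\ge0$, and their reflections in $0$. Write $[\xi,\xi']$ for the segment between two reals, in either order.

For $\xi\in\mathbb R$, define a vector $\varphi(\xi)$ as follows. Each interval $I$ of length $2^\nu\tau$ owns $4^\nu$ coordinates, all equal to $2^{-\nu}|I\cap[0,\xi]|$. Every entry lies in $[0,\tau]$. The interval contributes nonzero entries only if $2^\nu<1+|\xi|/\tau$. So the number of nonzero entries is at most
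$$\tfrac43(1+|\xi|/\tau)^2\le3(1+\xi^2/\tau^2).$$
By construction,
$$\|\varphi(\xi)-\varphi(\xi')\|^2=\sum_I|I\cap[\xi,\xi']|^2\le|\xi-\xi'|^2.$$

For a lower bound, note that at least half of $[\xi,\xi']$ lies on one side of $0$. If this part meets at most two intervals, one of them contains half of it. Otherwise it contains the whole of the second-outermost interval it meets, and that interval is longer than all the inner ones together. In both cases, one interval contains at least a third of this part. Hence $\|\varphi(\xi)-\varphi(\xi')\|\ge|\xi-\xi'|/6$.

Let $\Phi(x)=(\varphi(x_1),\dots,\varphi(x_d))$. Then
$$\tfrac16\|x-x'\|\le\|\Phi(x)-\Phi(x')\|\le\|x-x'\|.\tag{4}$$
On $B(0,R)$, this vector has at most $S:=3(d+R^2/\tau^2)$ nonzero entries, and they can be listed in order in $O(S)$ steps.

Assign each coordinate that is nonzero in some $\Phi(y)$, $y\in Y$, to one of $b$ groups, independently and uniformly. Store the assignment in a dictionary of $O(S|Y|)$ cells, and discard all other coordinates. Let $\Psi_a(x)$ be $\sqrt b$ times the restriction of $\Phi(x)$ to group $a$. Part 2 follows from (4) for every assignment.

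Fix distinct $y,y'\in Y$. The squared norm of $\Phi(y)-\Phi(y')$ on group $a$ is a sum of independent variables in $[0,\tau^2]$. Its mean is $\|\Phi(y)-\Phi(y')\|^2/b\ge\rho^2/(36b)$. By the Chernoff bound, it lies between $1/2$ and $3/2$ times its mean, except with probability
$$2\exp\!\big(-\rho^2/(432b\tau^2)\big)\le2e^{-23u}.$$
On this event, (4) gives part 3 for $y,y',a$, since $6\sqrt2<9$.

Likewise, the number of nonzero entries of $\Psi_a(y)$ has mean at most $S/b$. It exceeds $2S/b$ with probability at most $e^{-S/(3b)}\le e^{-10^4u}$. There are at most $8^u$ events of each kind, so with probability at least $1/2$ none of them fails. ∎

*Proof of Lemma B.1.* Put $w=\lceil2rd/\kappa^{3/2}\rceil$, and hash $x$ to $\lfloor(x+\zeta)/w\rfloor$ with $\zeta$ uniform in $[0,w)^d$. The bucket diameter is
$$w\sqrt d\le2r(d/\kappa)^{3/2}+r\le2r(2d/\kappa)^{3/2}.$$
Let $D(y)=\operatorname{dist}(y,[0,w]^d)$, and note that $D(y)^2$ is a sum over coordinates. The expected number of buckets meeting a fixed ball of radius $2r$ is
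$$\frac{\operatorname{vol}\{D\le2r\}}{w^d}\le\frac{e^\kappa}{w^d}\int e^{-\kappa D(y)^2/(4r^2)}\,dy=e^\kappa\Big(1+\frac{2r}{w}\sqrt{\frac\pi\kappa}\Big)^d\le e^{(1+\sqrt\pi)\kappa}\le e^{3\kappa}.$$
By Markov's inequality, the claimed count holds with probability at least $1/2$. Rounding $\zeta$ down to integers does not change the hash of any integer point. The buckets near a given center can be listed by choosing one coordinate at a time, and abandoning a branch when its squared distance exceeds $4r^2$. This takes polynomial time per bucket. ∎

*Proof of Lemma B.2.* The Johnson–Lindenstrauss lemma [21] gives, with constant probability, a map $G:Q\to\mathbb R^v$ with $v=O(u)$ and
$$\|q-q'\|\le\|G(q)-G(q')\|\le2\|q-q'\|\qquad(q,q'\in Q).$$
Choose units so that $\beta R=4\sqrt v$, and translate so that $G(Q)\subseteq B(0,2R)$. Store $\lfloor G(q)\rfloor$ for each $q$. Given the list, compute
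$$y=\Big\lfloor\frac1t\sum_i\lfloor G(q_i)\rfloor\Big\rfloor.$$
This is an integer vector of norm $O(\sqrt v/\beta)$. By comparison of volumes, there are $2^{O(u)}$ such vectors. For each of them, store a point $\hat q$ minimizing $\|G(\hat q)-y\|$.

Under the hypothesis, the average of $\|q_i-q\|$ is at most $2\beta R$. Thus $\|y-G(q)\|\le4\beta R+2\sqrt v=4.5\beta R$, and
$$\|\hat q-q\|\le\|G(\hat q)-G(q)\|\le2\|y-G(q)\|\le9\beta R.\qquad∎$$

*Proof of Lemma B.3.* Scale so that $R=1$. If $\|z\|>2$, return any element of $Z$. Set
$$\theta=\eta/18,\qquad\gamma=\theta^2/8,\qquad\alpha=\gamma\theta/160,\qquad w=\lceil24u/\gamma\rceil.$$
Let $M$ be the least multiple of $w$ with $M\ge m/\alpha$. Then $M=O(m)$.

**Tokens.** Define
$$T(z)=\{(i,\operatorname{sgn}z_i,\nu):\nu\in\mathbb Z,\ 1\le\nu\le Mz_i^2\},$$
a set of at most $4M$ tokens. The Mazur map $\psi(\xi)=\xi|\xi|$ satisfies
$$\tfrac12|\xi-\xi'|^2\le|\psi(\xi)-\psi(\xi')|\le(|\xi|+|\xi'|)\,|\xi-\xi'|,$$
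as one checks separately for equal and opposite signs. For $m$-sparse $z,z'$, rounding makes $|T(z)\triangle T(z')|$ differ from $M\sum_i|\psi(z_i)-\psi(z_i')|$ by at most $2m\le2\alpha M$. Using Cauchy–Schwarz for the second line, we get
$$\|z-z'\|\ge\theta\ \Longrightarrow\ |T(z)\triangle T(z')|\ge2\gamma M,\tag{5}$$
$$z^*\in Z,\ \|z-z^*\|\le\alpha\ \Longrightarrow\ |T(z)\triangle T(z^*)|\le5\alpha M.\tag{6}$$

**A binary code.** Give each token occurring in $Z$ a uniform bin in $\{1,\dots,M\}$ and a fair bit, all independently. Store these in a dictionary and ignore all other tokens. Let $H(z)\in\{0,1\}^M$ record, for each bin, the parity of the bits of the tokens of $z$ in that bin. It is computed in $O(M)$ steps. The Hamming distance between $H(z)$ and $H(z')$ is always at most $|T(z)\triangle T(z')|$.

Split the bins into $M/w$ blocks of length $w$. Call a block *good* if the codes of every two members of $Z$ at distance at least $\theta$ differ in more than $\gamma w/8$ of its positions.

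Fix such a pair and a block, and let $\chi$ count the differing positions. Let $E_i$ indicate that bin $i$ receives no token from the symmetric difference. By (5), any $j$ given bins are all empty with probability at most $(1-j/M)^{2\gamma M}\le(1-\gamma)^j$. Given the bins, the codes differ at each nonempty bin independently with probability $1/2$. Expanding the product gives
$$\mathbb E\,2^{-\chi}=\mathbb E\prod_{i\in\text{block}}\Big(\frac34+\frac{E_i}4\Big)\le(1-\gamma/4)^w.$$
By Markov's inequality, $\Pr[\chi\le\gamma w/8]\le e^{-\gamma w/8}\le e^{-3u}$. There are at most $4^u/2$ pairs, so each block is good with probability at least $0.9$. With probability at least $0.8$, at least half of the blocks are good. Fix such an outcome.

**Decoding.** For each good block and each string in $\{0,1\}^w$, store a member of $Z$ whose code is nearest to that string on the block. Given $z$, look up $H(z)$ in every good block. Combine the answers by Lemma B.2, with parameter $\theta$ and diameter bound $2$. This takes $O(M+(M/w)u)=O(m)$ steps and uses $2^{O(u)}m$ cells.

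Suppose $\|z-z^*\|\le\alpha$. If a good block answers with a point at distance at least $\theta$ from $z^*$, the triangle inequality shows that $H(z)$ and $H(z^*)$ differ in more than $\gamma w/16$ of its positions. By (6), there are at most
$$\frac{80\alpha M}{\gamma w}=\theta\cdot\frac{M}{2w}$$
such blocks. This is at most a $\theta$ fraction of the good blocks. Lemma B.2 gives $\|\hat z-z^*\|\le18\theta=\eta$. ∎

## C Linear-Time Inference on $k$-Manifolds

A *$k$-manifold of distortion $D$* is a set $X=F(\mathcal K)\subseteq[-1,1]^d$, where $\mathcal K\subset\mathbb R^k$ is a convex body and
$$\|v-v'\|\le\|F(v)-F(v')\|\le D\|v-v'\|\qquad(v,v'\in\mathcal K).$$
This is how we read the bounded-distortion assumption of [1, Appendix B]. Some global condition is needed, because a curve of unit speed can pass close to every point of the cube. No smoothness is assumed.

**Corollary C.1.** *Let $\mathcal D$ be the normalized $k$-dimensional Hausdorff measure on an unknown $k$-manifold of distortion $D$. Given $k$ and $D$, a sparse network learns every $L$-Lipschitz $f$ to uniform error $\epsilon$, with probability at least $1-\delta$, from $(C_D\Delta)^k(k\ln\Delta+\ln(1/\delta))$ samples. It uses $d(C_D\Delta)^k$ cells, where $C_D=(2D)^{O(1)}$. A forward pass takes $O(d)$ steps, with a constant independent of $k$, $D$ and $\epsilon$.*

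*Proof.* A $\rho$-separated subset of $X$ in a ball of radius $R$ has a $\rho/D$-separated preimage of diameter at most $2R$. Thus $X$ is $(k,6D)$-homogeneous.

Next, $\operatorname{diam}\mathcal K\le2\sqrt d$. For $\rho\le2\sqrt d$, shrink $\mathcal K$ toward any of its points $v$ by the factor $\rho/(2D\sqrt d)$. The image of the resulting set lies in $B(F(v),\rho)$. The map $F$ multiplies $k$-dimensional measure by a factor between $1$ and $D^k$, so
$$\mu(\rho)\ge\big(\rho/(2D^2\sqrt d)\big)^k.$$
Apply Theorem 4.1 with $V=\mathbb R^d$. ∎
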